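# Recovering a Symptom Trajectory Beyond the End of Follow-up: Exact Limits for Right-Censored and Missing Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

A study that follows participants for $\tau$ years never observes a time to diagnosis longer than $\tau$. Estimators for right-censored covariates reach earlier parts of the symptom trajectory by extrapolating a parametric regression. We determine what can be learned without one. We assume that the mean outcome depends on age only through time to diagnosis, and that undiagnosed people enter at all ages, independently of their age at diagnosis. Censoring may be noninformative, or informative with a chance of exit before time $t$ at most a multiple of $t^\nu$. In both cases the trajectory is identified exactly up to a horizon set by the moment generating function of age at diagnosis. This horizon is infinite for normal, logistic and Gompertz laws, however short the follow-up. If the covariate is instead missing not at random and the hazard is bounded, identification stops at $\tau$. Under steady recruitment, we construct an estimator that is consistent up to the horizon. For the logistic law, trajectories with $r$ bounded derivatives, and unspecified errors of bounded variance, we find the local minimax risk and the length of the shortest honest confidence interval at any time beyond $\tau$, including their constants. Both are of order $(\log n)^{-r}$, and informative censoring multiplies them by exactly $\{1+1/(2\nu)\}^r$.

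**Some Key Words:** censored covariate; delayed entry; identification; informative censoring; minimax risk; missing data

**Short title:** Symptom trajectories beyond follow-up

## 1 Introduction

A prevention trial for Huntington disease must decide how long before diagnosis to intervene. That decision rests on the symptom trajectory, the mean impairment as a function of time to diagnosis. The disease develops over decades, whereas most participants in observational studies are followed for a few years. In the Enroll-HD sample analyzed by Vazquez et al. (2024), admitted between 2012 and 2018, time to diagnosis was right-censored for 83% of participants. In such a study, long times to diagnosis have probability zero of being observed.

Current methods bridge this gap with a model. Vazquez et al. (2024) compare six estimators for right-censored and missing covariates under noninformative and informative mechanisms. Lee et al. (2024) and Zhang et al. (2025) develop robust and semiparametric efficient estimators. All take the regression to be known up to a finite-dimensional parameter. Lotspeich and Garcia (2022) also extend the covariate's survival curve parametrically. Nonparametric methods for curves anchored at an event (Chan and Wang, 2010; Zhang et al., 2016) work within the range in which the event is observed or bracketed. It has therefore been unclear whether a statement about the fifteenth year before diagnosis can come from the data at all.

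We ask how far beyond follow-up the trajectory is identified, how precisely it can be estimated there, and how the answers differ between right-censoring and missingness. The starting point is a feature of the model of Vazquez et al. (2024): the covariate is a difference of two ages. Variation in entry age then yields an integral equation for the trajectory (Section 2). We find exactly where its solution is unique (Section 3), construct an estimator (Section 4), and obtain the exact limit of precision for the logistic onset law used in Huntington disease research (Section 5). Sections 6 and 7 discuss the implications. Proofs are in the Supplementary Material.

Several ingredients come from earlier work. Demographers have studied how time-to-death patterns appear as age patterns (Riffe et al., 2015). Our integral equation is an instrumental variable equation (Newey and Powell, 2003). It is a half-line relative of Berkson regression, where logarithmic rates arise for known, very smooth error densities (Delaigle et al., 2006; Meister, 2010). Our uniqueness argument adapts the theory of cyclic vectors of Douglas et al. (1970). The estimator follows Donoho (1994) and Armstrong and Kolesár (2018). Exact constants with dominating bias occur in deconvolution (Butucea and Tsybakov, 2008), and conformal maps are a standard tool in analytic continuation (Trefethen, 2020). To our knowledge, the identification horizon, the exact risk and the exact cost of informative censoring are new.

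## 2 Framework for right-censoring and missingness with limited follow-up

### 2.1 Notation and assumptions

Measure ages from the youngest possible entry age. A participant enters at age $A\ge0$, has an outcome $Y$ measured at entry, and is diagnosed at age $X>A$. The covariate is $T=X-A$. We use the restricted mean model
$$
E(Y\mid T,A)=m(T),\qquad E(Y^2\mid T,A)\le\sigma^2,\qquad m\in\mathcal M. \tag{1}
$$
Here $\mathcal M$ is the class of functions on $[0,\infty)$ with $|m|\le M$ whose derivative of order $r-1$ is $L$-Lipschitz. The integer $r\ge1$ and the constants $L>0$ and $\sigma>M>0$ are fixed. The target is $m(t_0)$.

Let $C$ be the time from entry to study exit. In the right-censored covariate problem we observe $n$ independent copies of $(Y,W,\Delta,A)$, where $W=\min(T,C)$ and $\Delta=I(T\le C)$. In the missing covariate problem we observe copies of $(Y,RT,R,A)$, where $R$ indicates that $T$ is recorded. We use the following conditions.

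**(A1) Independent entry.** The density $q$ of $A$ is positive on $[0,\infty)$. Given $A=a$, the density of $T$ is $p_a(t)=f(a+t)/S(a)$. Here $f=\lambda S$, $S=e^{-\Lambda}$ and $\Lambda(x)=\int_0^x\lambda$, and the hazard $\lambda$ is locally bounded and bounded away from zero.

**(A2) Limited follow-up.** The variable $C$, or $R$, is independent of $Y$ given $(T,A)$. For censoring, $C\le\tau$ and $\mathrm{pr}(C=\tau\mid T,A)\ge\pi_0$, where $\tau>0$ and $0<\pi_0<1$. For missingness, $\mathrm{pr}(R=1\mid T,A)$ is at least $\pi_0$ when $T\le\tau$ and is zero otherwise.

**(A3) Steady recruitment.** For positive constants $\lambda_-$ and $c_q$, we have $\lambda\ge\lambda_-$ and $c_q\le q/S\le1/c_q$.

Condition (A3) says that undiagnosed people of all ages are recruited at comparable rates. It is needed for estimation only. We distinguish three mechanisms.

- *Independent (noninformative) censoring:* $C$ is independent of $T$ given $A$.
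- *Dependent (informative) censoring of order $\nu>0$:* $\mathrm{pr}(C<t\mid T,A)\le Bt^\nu$ for $0<t\le\tau$, where $B>0$ is fixed. The dependence of $C$ on $T$ is otherwise arbitrary. A bounded dropout hazard gives $\nu=1$.
- *Dependent missingness (not at random):* nothing is assumed about $R$ beyond (A2).

Put $\alpha=1/2$ under independent censoring and $\alpha=\nu/(2\nu+1)$ under dependent censoring.

### 2.2 The distinction between right-censoring and missingness

Under all three mechanisms, the complete cases identify $m$ on $[0,\tau]$. The whole sample identifies the mean outcome by age,
$$
E(Y\mid A=a)=Hm(a)\equiv\frac1{S(a)}\int_0^\infty m(t)f(a+t)\,dt. \tag{2}
$$
Equation (2) involves the entire trajectory, but it can be used only if $\lambda$ is identified.

Right-censoring identifies $\lambda$ even when it is dependent. Almost nobody leaves in the first moments after entry, so new entrants of age $a$ reveal the hazard at age $a$. This use of times near zero is familiar from competing risks (Heckman and Honoré, 1989). Missingness has no such initial period: a low rate of recorded diagnoses may reflect a low hazard or a low chance of recording.

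## 3 How far the trajectory is identified

For complex $z$ with $\operatorname{Re}z<\inf\lambda$, define the truncated moment generating function
$$
G(z)=\int_\tau^\infty e^{zx}f(x)\,dx.
$$
Recall that a Blaschke product for the half-plane $\operatorname{Re}z>0$ is a convergent product of unimodular multiples of $(z-z_k)/(z+\bar z_k)$. The empty product is allowed. Such a product exists exactly when $\sum_k\operatorname{Re}z_k/(1+|z_k|^2)<\infty$, which is called the Blaschke condition.

The **horizon** $t^*$ is the infimum of those $t\ge\tau$ for which, with some Blaschke product $b$, the function $e^{-tz}b(z)G(z)$ extends to a bounded analytic function on $\operatorname{Re}z>0$. If there is no such $t$, put $t^*=\infty$. Thus $t^*$ measures the exponential growth of $G$ after its poles are removed.

We call $m(t_0)$ *identified at $\lambda$* if no law with hazard $\lambda$ shares its observed-data distribution with a law in the model that has a different $m(t_0)$.

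**Theorem 1.** *Assume (1), (A1) and (A2).*

1. *Under independent censoring, or dependent censoring of any order, $\lambda$ is identified, and $m(t_0)$ is identified at $\lambda$ if and only if $t_0\le t^*$.*
2. *Under dependent missingness, if $\lambda$ is bounded, $m(t_0)$ is identified at $\lambda$ if and only if $t_0\le\tau$.*

**Corollary 1.** *Let $\lambda$ satisfy (A1) and let $\tau>0$.*

1. *If $\lambda(x)\to\infty$, as for normal and Gompertz laws, or if the law is logistic, then $t^*=\infty$.*
2. *If the law is exponential or, more generally, of phase type, then $t^*=\tau$.*
3. *If $\lambda$ is constant except for one jump at $x_0>\tau$, then $t^*=x_0$.*

For a logistic age at diagnosis, therefore, arbitrarily short follow-up identifies the whole trajectory under either kind of censoring. Under missingness, no value beyond $\tau$ is identified.

## 4 A balancing estimator

Split the sample into three parts of size $N=\lfloor n/3\rfloor$. Set
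$$
t_n=(\log n)^2,\qquad\varepsilon_n=n^{-\alpha}(\log n)^4.
$$
Let $\delta=\tau$ under independent censoring, and $\delta=\min\{\tau,n^{-1/(2\nu+1)}\}$ under dependent censoring.

**Step 1: estimate $H$.** In the first part, keep only the first $\delta$ years of each follow-up. Form the Nelson–Aalen estimator with delayed-entry risk sets (see Tsai et al., 1987),
$$
\widehat\Lambda(x)=\sum_i\frac{\Delta_iI(W_i\le\delta,\ A_i+W_i\le x)}{V(A_i+W_i)},\qquad
V(x)=\sum_iI\{A_i<x\le A_i+\min(W_i,\delta)\}.
$$
Let $\widehat Hm(a)$ be the mean of $m$ under the survival function
$$
\widehat S_a(t)=\exp\{\widehat\Lambda(a)-\widehat\Lambda(a+t)\}\,I(t<t_n).
$$

**Step 2: pair outcomes with their means.** In the second part, put $\widetilde Y_i=\Delta_iY_i$ and $\widehat\Gamma_i(m)=\Delta_im(W_i)$. In the third, put $\widetilde Y_i=Y_i$ and $\widehat\Gamma_i(m)=\widehat Hm(A_i)$.

**Step 3: choose weights.** With sums over these $2N$ participants and $\|w\|_N^2=N^{-1}\sum w_i^2$, let $\widehat w$ be the minimizer of least norm of the convex function
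$$
Q(w)=\sup_{m\in\mathcal M}\Big|N^{-1}\sum w_i\widehat\Gamma_i(m)-m(t_0)\Big|+\varepsilon_n\|w\|_N.
$$

The estimator is $\widehat m=N^{-1}\sum\widehat w_i\widetilde Y_i$. The confidence interval is $\widehat m\pm\widehat Q$, where $\widehat Q=Q(\widehat w)$. The analyst specifies $\mathcal M$ and the type and order of censoring. No model is needed for $\lambda$, for the errors, or for the dependence between $C$ and $T$.

## 5 Consistency and optimality

The difficulty of the problem is measured by the modulus of continuity
$$
\omega_\lambda(\varepsilon)=\sup\{m(t_0):m\in\mathcal M,\ \|m\|_\lambda\le\varepsilon\},\qquad
\|m\|_\lambda^2=\int_0^\tau m^2S\,dt+\int_0^\infty(Hm)^2S\,da.
$$
It is nondecreasing and concave. Let $\mathcal P$ be the set of all laws that satisfy (1), (A1)–(A3) and one chosen censoring assumption, with all constants fixed.

**Theorem 2.** *Fix $t_0\ge0$. There is a constant $K$ for which the following hold.*

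1. *Uniformly over $\mathcal P$, both $E|\widehat m-m(t_0)|$ and $(E\widehat Q^2)^{1/2}$ are at most $\{1+o(1)\}\,\omega_\lambda(K\varepsilon_n)$. For fixed $\lambda$, this bound tends to zero if and only if $t_0\le t^*$.*
2. *The interval $\widehat m\pm\widehat Q$ covers $m(t_0)$ with probability tending to one, uniformly over $\mathcal P$.*
3. *If $\lambda$ is bounded, there is $c>0$ such that every estimator has maximal risk at least $c\,\omega_\lambda(n^{-1/2})$ over the laws in $\mathcal P$ with given $(\lambda,q)$.*

Here and below, risk means expected absolute error. By concavity, under independent censoring the same estimator is minimax within a factor $O\{(\log n)^4\}$ at every bounded hazard. The rate itself depends strongly on the hazard.

**Corollary 2.** *For the hazard in Corollary 1(3) and $\tau<t_0<x_0$, we have $\omega_\lambda(\varepsilon)\asymp\varepsilon^{2r/(2r+3)}$. Under independent censoring, the minimax rate at this hazard is $n^{-r/(2r+3)}$ up to a power of $\log n$.*

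The standard model for age at onset of Huntington disease is logistic (Langbehn et al., 2004). Let $S(x)$ be proportional to $\{1+e^{(x-\mu)/s}\}^{-1}$. For $t>\tau$, define
$$
d(t)=sJ\sqrt{\big(1-e^{-(t-\tau)/s}\big)\big(1+e^{(t-\mu)/s}\big)},\qquad
J=\int_0^\pi\frac{d\phi}{\sqrt{1+e^{(\tau-\mu)/s}\sin^2\phi}}.
$$
Let $F_r=(4/\pi)\sum_{j\ge0}(-1)^{j(r+1)}(2j+1)^{-r-1}$ be Favard's constant, so that $F_1=\pi/2$ and $F_2=\pi^2/8$. Put
$$
\mathcal R_n=F_r\,L\left\{\frac{d(t_0)}{\alpha\log n}\right\}^r. \tag{3}
$$

**Theorem 3.** *Let $t_0>\tau$ and let $\lambda$ be the logistic hazard. Suppose that $\inf\lambda>\lambda_-$ and $c_q<\inf q/S\le\sup q/S<1/c_q$. Let $\mathcal P_n$ consist of the laws in $\mathcal P$ with entry density $q$ and with hazard uniformly within $n^{-\alpha}$ of $\lambda$. The following hold under either kind of censoring.*

1. *The local minimax risk is*
$$
\inf_{\widetilde m}\sup_{\mathcal P_n}E|\widetilde m-m(t_0)|=\{1+o(1)\}\,\mathcal R_n,
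$$
*and $\widehat m$ attains it.*
2. *Uniformly over $\mathcal P_n$, $\widehat Q\le\{1+o_p(1)\}\,\mathcal R_n$.*
3. *Let $\eta>0$, and take any interval whose asymptotic coverage is at least $1-\gamma$ uniformly over $\mathcal P$. Along some sequence of laws in $\mathcal P$ with hazard exactly $\lambda$, its half-length is at least $(1-\eta)\mathcal R_n$ with probability at least $1-2\gamma-o(1)$.*

The censoring mechanism enters (3) only through $\alpha$, so dependent censoring multiplies the error by $\{1+1/(2\nu)\}^r$. Parts 2 and 3 show that this factor is not caused by the different sizes of the neighborhoods $\mathcal P_n$. It also governs honest intervals at the logistic hazard itself. The factor tends to one as $\nu\to\infty$ and to infinity as $\nu\to0$, so the order $\nu$ connects independent censoring with missingness.

The lower bounds in Theorem 3 use two-valued outcomes. The next result shows that the logarithmic barrier remains with normal errors, and even with no error at all.

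**Theorem 4.** *Assume (A1) and (A3), with $\lambda$ known, $C\equiv\tau$ and $t_0>\tau$. Let $Y=m(T)+\xi$, where $\xi$ is independent of $(T,A)$ and has any known distribution. Suppose that, for some $\varrho>0$ and all $a\ge0$, the function $z\mapsto f(a+z)$ is analytic on the disc $|z-t_0|\le\varrho$, and that its maximum modulus $f^*(a)$ there is integrable in $a$. Then there is $c>0$ such that, for large $n$, every estimator has maximal risk over $\mathcal M$ at least $c(\log n)^{-r}$.*

Logistic, normal and Gompertz densities satisfy this condition for small $\varrho$.

## 6 Implications for Huntington disease

When $r=1$, the ratio $\mathcal R_n/L$ is measured in years. It is the time over which a trajectory of maximal slope changes by the minimax error. Table 1 evaluates it for a logistic age at diagnosis with mean 52 and standard deviation 9.5, entry from age 18, $\tau=6$ and $n=5000$. These are leading terms of a slowly converging expansion, so they indicate orders of magnitude only.

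**Table 1.** Values of $\mathcal R_n/L$ in years, for $r=1$.

| Years before diagnosis, $t_0$ | 7 | 10 | 20 | 30 |
|---|---|---|---|---|
| Independent censoring | 2.5 | 4.5 | 6.0 | 7.3 |
| Dependent censoring, $\nu=1$ | 3.8 | 6.7 | 9.1 | 11.0 |

Precision falls quickly just past the end of follow-up and then changes slowly for two decades. Halving an entry of the table requires squaring the sample size. With $\nu=1$, about $n^{3/2}$ participants are needed to match $n$ participants under independent censoring.

## 7 Discussion

With staggered entry, a right-censored covariate can identify parts of a trajectory that no participant is followed long enough to reveal. A covariate that is missing not at random does not. Three points follow for practice.

1. **Early retention controls the cost of informative censoring.** If nobody leaves during some initial period, the dependent censoring condition holds for every $\nu$ with a suitable $B$. The factor $\{1+1/(2\nu)\}^r$ can then be taken arbitrarily close to one.
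2. **The onset distribution matters.** Its shape decides whether estimation beyond follow-up is impossible, logarithmic or polynomial.
3. **Narrow intervals far before diagnosis rely on the regression model.** Under Theorem 4, smoothness of the trajectory alone cannot give a polynomial rate.

Our results have limits. They require entry at all ages and ignore death before diagnosis. Discrete covariates can be handled by stratification, but we do not treat continuous ones. Theorem 1(1) remains true if an unknown additive age effect is included in (1) and $m(0)$ is set to zero, because the complete cases identify that effect. We have not proved the risk bounds for this extension. We also have not found the exact constant for normal errors or for other onset laws.

---

# Supplementary Material

Write $S_a(t)=S(a+t)/S(a)$. For a second hazard $\ell$, let $p_a^\ell$ and $H_\ell$ be the analogues of $p_a$ and $H$. The symbol $\lesssim$ hides a constant. By the Landau–Kolmogorov inequality, the derivatives of orders $1,\dots,r$ are bounded uniformly over $\mathcal M$. Hence $\mathcal M$ is compact under locally uniform convergence, and
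$$
Hm(a)=m(0)+\int_0^\infty m'(t)S_a(t)\,dt. \tag{S.1}
$$

Several constructions use the *two-valued outcome*
$$
\mathrm{pr}(Y=\pm\sigma\mid T,A)=\{1\pm m(T)/\sigma\}/2,
$$
which satisfies (1). We also use Le Cam's bound: if two laws have targets $2\beta$ apart and their samples are at total variation distance $v$, then every estimator has risk at least $\beta(1-v)$ under one of them.

## S.1 Proof of Theorem 1 and Corollary 1

### S.1.1 The right-censored covariate problem

Under independent censoring, the law of $T$ given $A=a$ is identified on $[0,\tau)$, and hence so is $\lambda$. Under dependent censoring,
$$
\mathrm{pr}(\Delta=1,\ W\le h\mid A=a)=\{1+O(h^\nu)\}\{1-S_a(h)\}.
$$
Divide by $h$ and integrate over $a\in[0,x]$. By dominated convergence, the limit as $h\to0$ is $\Lambda(x)$.

Let $\mathcal N$ be the set of bounded continuous $\psi$ with $\psi=0$ on $[0,\tau]$ and $H\psi=0$. By Section 2.2, observationally equivalent trajectories differ by an element of $\mathcal N$. Conversely, with the two-valued outcome and $C\equiv\tau$, the observed law depends on $m$ only through $Hm$ and the restriction of $m$ to $[0,\tau]$. It therefore suffices to prove two claims.

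- **Claim 1.** Every $\psi\in\mathcal N$ vanishes at all $t\le t^*$.
- **Claim 2.** If $t_0>t^*$, some $\psi\in\mathcal N$ with $r$ bounded derivatives has $\psi(t_0)\ne0$.

We use classical facts about a half-plane $\operatorname{Re}z>x_1$ (de Branges, 1968, Sections 8–10). An analytic function $F\not\equiv0$ is of *bounded type* there if it is a ratio of bounded analytic functions. Its zeros then satisfy the Blaschke condition for that half-plane. Its mean type,
$$
\operatorname{type}F=\limsup_{x\to\infty}x^{-1}\log|F(x)|,
$$
is finite, adds under multiplication, and is zero for a Blaschke product. If $F$ is also analytic across the boundary line and bounded on it, then $|F(z)|\lesssim\exp(\operatorname{type}F\cdot\operatorname{Re}z)$. With the Paley–Wiener theorem, this shows that the Laplace transform of a bounded function whose support begins at $t_1$ has mean type $-t_1$.

Let $\psi$ be bounded and vanish on $(-\infty,\tau]$, with Laplace transform $\Psi$. Define the bounded continuous function
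$$
\varphi(a)=\int\psi(t)f(t-a)I(t-a>\tau)\,dt,\qquad a\in\mathbb R.
$$
Then $H\psi=0$ if and only if $\varphi$ vanishes on $(-\infty,0]$. Put $x_1=\inf\lambda/2$. By Fubini's theorem,
$$
\Phi(z)\equiv\int_{\mathbb R}e^{-za}\varphi(a)\,da=\Psi(z)G(z),\qquad0<\operatorname{Re}z<2x_1. \tag{S.2}
$$

*Proof of Claim 1.* Let $\psi\in\mathcal N$ be nonzero, with support beginning at $t_1\ge\tau$. Both $\Phi$ and $\Psi$ are analytic on $\operatorname{Re}z>0$ and bounded on $\operatorname{Re}z\ge x_1$. Thus $G=\Phi/\Psi$ extends meromorphically. Its poles are zeros of $\Psi$, so they satisfy the Blaschke condition for $\operatorname{Re}z>x_1$. Their real parts are at least $2x_1$, so they also satisfy it for $\operatorname{Re}z>0$.

Let $b$ be the Blaschke product with these zeros. Then $bG$ is analytic on $\operatorname{Re}z>0$, bounded on $0<\operatorname{Re}z\le x_1$, and of bounded type on $\operatorname{Re}z>x_1$. From $(bG)\Psi=b\Phi$ we get $\operatorname{type}(bG)-t_1\le0$. Hence $e^{-t_1z}bG$ is bounded, and $t^*\le t_1$.

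*Proof of Claim 2.* Choose $t_1\in[\tau,t_0)$ and $b$ such that $e^{-t_1z}bG$ extends boundedly. Put $\Psi(z)=e^{-t_1z}b(z)(1+z)^{-r-2}$. By Fourier inversion and the Paley–Wiener theorem, $\Psi$ is the Laplace transform of a bounded complex function $\psi_1$ with $r$ bounded continuous derivatives. Its support begins at $t_1$, because $\operatorname{type}\Psi=-t_1$.

The product $\Psi G$ extends to a member of the Hardy space $H^2$. By (S.2) and uniqueness of Laplace transforms, $\varphi$ vanishes on $(-\infty,0]$. This property is preserved when $\psi_1$ is shifted to the right. Some such shift is nonzero at $t_0$, and we take its real or imaginary part. ∎

### S.1.2 The missing covariate problem

The following lemma shows that a change of trajectory can be offset exactly by a change of hazard.

**Lemma 1.** *Let $0<\lambda_-\le\lambda\le\lambda_+$, $\zeta>0$ and $m_0(t)=\zeta e^{-t}$. There are $\eta_0>0$ and $K_0$, depending only on $\lambda_\pm$ and $\zeta$, with the following property. If $\psi$ is Lipschitz, $\psi(0)=0$ and $\int(|\psi|+|\psi'|)\le\eta_0$, then some hazard $\ell\ge\lambda_-/2$ satisfies*
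$$
H_\ell(m_0+\psi)=H(m_0-\psi),\qquad\|\ell-\lambda\|_\infty\le K_0\|H(\psi+\psi')\|_\infty.
$$

*Proof.* Put $\phi=\psi+\psi'$ and $y_1=H(m_0-\psi)$. Since $\lambda\le\lambda_+$, we have $Hm_0\le\zeta\lambda_+/(1+\lambda_+)$ and $|H\psi|\le\lambda_+\eta_0$. So $\zeta-y_1\ge\zeta/(2+2\lambda_+)$ when $\eta_0$ is small.

On the ball $\|\ell-\lambda\|_\infty\le\lambda_-/2$, the densities $p_a^\ell$ are uniformly bounded, and
$$
|p_a^{\ell_1}(t)-p_a^{\ell_2}(t)|\lesssim(1+t)e^{-\lambda_-t/2}\|\ell_1-\ell_2\|_\infty.
$$
For small $\eta_0$, the map
$$
\ell\mapsto\lambda-\frac{H_\ell\phi+H\phi}{\zeta-y_1}
$$
therefore sends the ball into itself and is a contraction with factor $1/2$. Its fixed point $\ell$ satisfies the stated bound.

For bounded Lipschitz $m$, differentiating $S(a)Hm(a)=\int_a^\infty m(x-a)f(x)\,dx$ gives $(Hm)'=\lambda\{Hm-m(0)\}-Hm'$ almost everywhere. With $y_2=H_\ell(m_0+\psi)$, it follows that
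$$
y_1'=\lambda(y_1-\zeta)+y_1+H\phi,\qquad y_2'=\ell(y_2-\zeta)+y_2-H_\ell\phi.
$$
By the fixed-point equation, $(y_2-y_1)'=(\ell+1)(y_2-y_1)$. Since $y_2-y_1$ is bounded, it is zero. ∎

The complete cases identify $m$ on $[0,\tau]$, so let $t_0>\tau$. Take a smooth bump $\psi$ supported in $(\tau,\infty)$ with $\psi(t_0)\ne0$. Take $\zeta$, and then $\psi$, small enough that $m_0\pm\psi\in\mathcal M$ and Lemma 1 applies. Put $\pi_1=(1+\pi_0)/2$, and compare two laws with the same $q$ and the two-valued outcome.

The first has trajectory $m_0-\psi$, hazard $\lambda$ and recording probability $\pi_1I(t\le\tau)$. The second has trajectory $m_0+\psi$, hazard $\ell$ and recording probability $\pi_1I(t\le\tau)p_a(t)/p_a^\ell(t)$. The latter satisfies (A2) when $\psi$ is small. The observed laws agree on $\{R=1\}$. By Lemma 1 they have the same $\mathrm{pr}(Y=\sigma\mid A)$, so they also agree on $\{R=0\}$. This completes the proof of Theorem 1. ∎

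### S.1.3 Proof of Corollary 1

If $\lambda\to\infty$, then $G$ is entire. Also $x^{-1}\log G(x)\to\infty$, because $f$ has unbounded support. Since $\operatorname{type}b=0$, no function $e^{-tz}bG$ is bounded.

For the logistic law, $f(x)$ is proportional to $\sum_{k\ge1}(-1)^{k-1}ke^{-k(x-\mu)/s}$ when $x>\mu$. Hence $G$ has a pole at every $k/s$, and these points violate the Blaschke condition.

For a phase-type law, $e^{-\tau z}G(z)$ is a proper rational function with poles in $\operatorname{Re}z>0$. A finite Blaschke product makes it bounded.

If the hazard jumps from $\lambda_1$ to $\lambda_2$ at $x_0$, then $G=e^{\tau z}G_1+e^{x_0z}G_2$. Here $G_1$ and $G_2$ are proper rational functions with poles among $\lambda_1,\lambda_2$, and
$$
G_2(z)=S(x_0)\Big(\frac{\lambda_2}{\lambda_2-z}-\frac{\lambda_1}{\lambda_1-z}\Big)\not\equiv0.
$$
So $t=x_0$ is admissible in the definition of $t^*$, and no smaller $t$ is. ∎

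## S.2 Proof of Theorem 2 and Corollary 2

### S.2.1 Estimating the operator

**Lemma 2.** *Let $D(a)=\sup_{m\in\mathcal M}|\widehat Hm(a)-Hm(a)|$. Uniformly over $\mathcal P$,*
$$
E\int D(a)^2q(a)\,da\lesssim n^{-2\alpha}(\log n)^6.
$$

*Proof.* While participant $i$ is at risk, the intensity of an observed diagnosis at age $x$ is the crude hazard $\lambda(x)k(x-A_i,A_i)$ (Fleming and Harrington, 1991, Section 1.3), where
$$
k(t,a)=\frac{\mathrm{pr}(C\ge t\mid T=t,A=a)}{\mathrm{pr}(C\ge t\mid T\ge t,A=a)}.
$$
Under either mechanism, $|k-1|\lesssim n^{-\alpha}$ for $t\le\delta$, and $n\delta\asymp n^{2\alpha}$.

The increment of $\widehat\Lambda-\Lambda$ over $(a,x]$ is therefore a sum of three terms:

- a martingale with predictable variation $\lesssim\int_a^xI(V>0)V^{-1}d\Lambda$;
- a term of size $\lesssim n^{-\alpha}\{\Lambda(x)-\Lambda(a)\}$;
- the term $-\int_a^xI(V=0)\,d\Lambda$.

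By (A2) and (A3), $V(x)$ is binomial with success probability at least $\pi_0c_qS(x)\min(x,\delta)$. Thus $E\{I(V>0)/V\}$ and $\mathrm{pr}(V=0)$ are both $\lesssim v_x$, where $v_x=\{nS(x)\min(x,\delta)\}^{-1}$.

Fix $a>0$. Let $D_j$ be the supremum of the absolute increment over those $x\ge a$ with $\Lambda(x)-\Lambda(a)\le j+1$. On this range, $\int v_x\,d\Lambda(x)\lesssim e^jv_a$. Doob's inequality and the Cauchy–Schwarz inequality give
$$
ED_j^2\lesssim(j+1)e^jv_a+(j+1)^2n^{-2\alpha}.
$$

We next show that
$$
\sup_{t<t_n}|\widehat S_a(t)-S_a(t)|\le e\sum_{j\ge0}e^{-j}D_j.
$$
Let $j\le\Lambda(a+t)-\Lambda(a)<j+1$. If $D_j\le1$, the difference is at most $2e^{-j}D_j$. Otherwise let $i\le j$ be the first index with $D_i>1$. By monotonicity, both survival functions at $t$ are at most $e^{1-i}$, which is at most $e^{1-i}D_i$.

By Minkowski's inequality, the supremum has mean square $\lesssim\min(1,v_a)+n^{-2\alpha}$. By (A3), $\int_0^{t_n}\min(1,v_a)q(a)\,da\lesssim t_nn^{-2\alpha}$, and ages above $t_n$ have probability $O(e^{-\lambda_-t_n})$. Finally, (S.1) gives
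$$
D(a)\lesssim t_n\sup_{t<t_n}|\widehat S_a(t)-S_a(t)|+e^{-\lambda_-t_n}.
$$
The lemma follows, since $t_n^3=(\log n)^6$. ∎

### S.2.2 Coverage and the upper bound

Let $\Gamma_i$ be $\widehat\Gamma_i$ with $H$ in place of $\widehat H$. Let $e_n^2$ be the average of $D(A_i)^2$ over the third part of the sample.

Condition on the first part, on $(W_i,\Delta_i)$ in the second, and on $A_i$ in the third. Then $\widehat w$ is fixed. The residuals $\widetilde Y_i-\Gamma_i(m)$ are independent and centered, with variances at most $\sigma^2$. So
$$
N^{-1}\sum\widehat w_i\{\widetilde Y_i-\Gamma_i(m)\}=\|\widehat w\|_NZ_n,\qquad EZ_n^2\le\sigma^2/N.
$$
The definition of $Q$ and the Cauchy–Schwarz inequality give
$$
|\widehat m-m(t_0)|\le\widehat Q\max(1,U_n),\qquad U_n=(e_n+|Z_n|)/\varepsilon_n. \tag{S.3}
$$
By Lemma 2, $EU_n^2\to0$ uniformly over $\mathcal P$. This proves part 2.

To bound $\widehat Q$, regard $\Gamma m=(\Delta m(W),Hm(A))$ as an element of the product of the $L^2$ spaces of $(W,\Delta)$ and of $A$. The uncensored times have sub-density at least $\pi_0c_qS(t)$ on $[0,\tau]$. Hence $\|m\|_\lambda\le K\|\Gamma m\|$ for a constant $K$.

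For $w$ in this Hilbert space, put $\beta(w)=\sup_{\mathcal M}|m(t_0)-\langle w,\Gamma m\rangle|$. The class $\mathcal M$ is convex, symmetric and compact, so the minimax theorem (Sion, 1958) gives
$$
\inf_w\{\beta(w)+\varepsilon\|w\|\}=\sup\{m(t_0):m\in\mathcal M,\ \|\Gamma m\|\le\varepsilon\}\le\omega_\lambda(K\varepsilon). \tag{S.4}
$$

Fix $w$, and evaluate its two components on the second and third parts to get weights $w_i$. Use (S.1), the bound $S_a(t)\le e^{-\lambda_-t}$, and the identity
$$
\Delta m(W)=\Delta m(0)+\int_0^\tau m'(t)\Delta I(W>t)\,dt.
$$
Minkowski's integral inequality then shows that
$$
\sup_{\mathcal M}\Big|N^{-1}\sum w_i\Gamma_i(m)-\langle w,\Gamma m\rangle\Big|
$$
has root mean square $\lesssim N^{-1/2}\|w\|$.

Replacing $\Gamma_i$ by $\widehat\Gamma_i$ adds at most $\|w\|_Ne_n$. Since $D\le2M$, this has mean square at most $\|w\|^2(Ee_n^2+4M^2/N)$. Also $E\|w\|_N^2=\|w\|^2$. Because $\widehat w$ minimizes $Q$,
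$$
\widehat Q\le\beta(w)+Q_1,\qquad(EQ_1^2)^{1/2}\le\{1+o(1)\}\,\varepsilon_n\|w\|. \tag{S.5}
$$
Combining (S.3)–(S.5) with $\varepsilon=\varepsilon_n$ proves the bounds in part 1.

By compactness, $\omega_\lambda(\varepsilon)\to\omega_\lambda(0)$ as $\varepsilon\to0$. By Claims 1 and 2, $\omega_\lambda(0)=0$ exactly when $t_0\le t^*$.

### S.2.3 The lower bound

Take $C\equiv\tau$, the two-valued outcome, and trajectories $\pm\psi\in\mathcal M$. Relative to the law with $m=0$, the observed densities are $1\pm Y\bar\psi/\sigma^2$. Here $\bar\psi=\psi(T)$ if $T\le\tau$, and $\bar\psi=E\{\psi(T)\mid A,T>\tau\}$ otherwise.

For bounded $\lambda$, $S_a(\tau)$ is bounded away from zero. Since $\int_\tau^\infty\psi p_a=H\psi(a)-\int_0^\tau\psi p_a$, it follows that $E\bar\psi^2\lesssim\|\psi\|_\lambda^2$. The squared Hellinger distance is $\lesssim E\bar\psi^2$, so the two samples satisfy
$$
\mathrm{TV}\lesssim n^{1/2}\|\psi\|_\lambda. \tag{S.6}
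$$
Le Cam's bound and the concavity of $\omega_\lambda$ prove part 3. ∎

### S.2.4 Proof of Corollary 2

Let the hazard jump from $\lambda_1$ to $\lambda_2$, and put $\mathcal Dw=w''-(\lambda_1+\lambda_2)w'+\lambda_1\lambda_2w$. For smooth $w$ with compact support in $(0,\infty)$, integration by parts gives
$$
\int\mathcal Dw(x)f(x+y)\,dx=(\lambda_1-\lambda_2)S(x_0)\,w'(x_0-y),\qquad y\ge0. \tag{S.7}
$$

For the upper bound, let $k_h$ be a smooth, compactly supported kernel of order $r$ and bandwidth $h$, centered at $t_0$. Let $k$ be a fixed smooth density with compact support in $(0,\tau)$. Define $w$, supported in $(0,x_0)$, by $w'(x_0-t)=k_h(t)-k(t)$. Then $\|\mathcal Dw\|_2\lesssim h^{-3/2}$. Multiplying (S.7) by $m(y)$ and integrating gives
$$
|m(t_0)|\lesssim h^r+h^{-3/2}\|m\|_\lambda.
$$

For the lower bound, take $\psi=\mathcal Dw$ with $w(t)=ch^{r+2}\phi\{(t-t_0)/h\}$, where $\phi$ is smooth and compactly supported and $\phi''(0)>0$. For small $c$ and $h$, we have $\psi\in\mathcal M$ and $\psi(t_0)\asymp h^r$. By (S.7), $\|\psi\|_\lambda\lesssim h^{r+3/2}$. Now take $h\asymp\varepsilon^{2/(2r+3)}$ in both bounds and apply Theorem 2. ∎

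## S.3 Proof of Theorem 3

### S.3.1 A change of variables

For $t>\tau$ and $a\ge0$, put
$$
\kappa=e^{(\tau-\mu)/s},\qquad v=e^{-(t-\tau)/s}\in(0,1),\qquad u=e^{(\mu-a-\tau)/s}\in(0,1/\kappa].
$$
Direct calculation gives
$$
p_a(t)=\frac{u+e^{-\tau/s}}{s}\,\frac{v}{(1+uv)^2},\qquad
\int_\tau^\infty mp_a\,dt=(u+e^{-\tau/s})\,U_m(u), \tag{S.8}
$$
where $U_m(u)=\int_0^1m\,(1+uv)^{-2}dv$. The measure $S(a)\,da$ is comparable to $du$, and $p_a$ is bounded. Therefore
$$
\int_0^{1/\kappa}U_m(u)^2\,du\lesssim\|m\|_\lambda^2. \tag{S.9}
$$

Define the Schwarz–Christoffel map
$$
\theta(v)=c_0\int_0^v\{w(1-w)(w+\kappa)\}^{-1/2}dw,
$$
with $c_0$ chosen so that $\theta(1)=\pi$. It maps the upper half-plane onto the rectangle $(0,\pi)\times(0,\rho)$. It sends $[0,1]$ to the bottom side and $(-\infty,-\kappa]$ to the top side. Substituting $w=-\kappa\sin^2\phi$ on $[-\kappa,0]$ gives $\rho=c_0J$. As a function of $t$,
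$$
d\theta/dt=-\rho/d(t). \tag{S.10}
$$

Schwarz reflection gives two facts.

- **(F1)** For integer $k\ge1$, $\cos\{k\theta(v)\}$ is analytic on $\mathbb C\setminus(-\infty,-\kappa]$ and bounded there by $e^{k\rho}$.
- **(F2)** The inverse $v(\theta)$ extends to an even, $2\pi$-periodic analytic function on $|\operatorname{Im}\theta|<\rho$ that avoids $(-\infty,-\kappa]$.

We also use the Bohr–Favard inequality (DeVore and Lorentz, 1993, Chapter 7). If $g$ is $2\pi$-periodic, $g^{(r-1)}$ is Lipschitz, and the Fourier coefficients of $g$ vanish at all frequencies $|j|<k$, then
$$
\|g\|_\infty\le F_rk^{-r}\|g^{(r)}\|_\infty.
$$
The extremal function for $k=1$ is the Euler spline $\mathcal E$. It has mean zero and $|\mathcal E^{(r)}|=1$ almost everywhere. We translate it so that $\mathcal E(0)=\|\mathcal E\|_\infty=F_r$. Let $\theta_0$ be the value of $\theta$ at $t_0$.

### S.3.2 Supporting lemmas

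**Lemma 3.** *As $\varepsilon\to0$, $\omega_\lambda(\varepsilon)\le\{1+o(1)\}F_rL\{d(t_0)/\log(1/\varepsilon)\}^r$.*

*Proof.* Let $m\in\mathcal M$ satisfy $\|m\|_\lambda\le\varepsilon$. All bounds below are uniform in $m$. Write $m$ on $(\tau,\infty)$ as a function of $\theta\in(0,\pi)$, and let $g$ be its odd periodic extension.

By (F1), we may apply Cauchy's formula for the derivative and collapse the contour onto the slit. Parametrizing the slit by $-1/u$ gives
$$
\frac d{dv}\cos\{j\theta(v)\}=\int_0^{1/\kappa}\frac{w_j(u)}{(1+uv)^2}\,du,\qquad|w_j|\le e^{j\rho}.
$$
Multiply by $m$, integrate over $v\in(0,1)$, and use (S.9). This yields
$$
\Big|\int_0^\pi g(\theta)\sin j\theta\,d\theta\Big|\lesssim e^{j\rho}\varepsilon,\qquad j\ge1.
$$

Fix a small $\eta>0$. The Fourier coefficients of $g$ are $O(\varepsilon^\eta)$ at frequencies up to $(1-\eta)\log(1/\varepsilon)/\rho$, and they are bounded at all frequencies. Put $k=\lfloor(1-2\eta)\log(1/\varepsilon)/\rho\rfloor$.

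Let $\chi$ be smooth with compact support in $(0,\pi)$, extended periodically. Its Fourier coefficients decay faster than any power. So at frequencies $|j|<k$, the coefficients of $\chi g$ are smaller than any power of $1/k$. Subtracting this partial Fourier sum and applying the Bohr–Favard inequality gives
$$
\|\chi g\|_\infty\le F_rk^{-r}\{\|(\chi g)^{(r)}\|_\infty+o(1)\}. \tag{S.11}
$$

The norm on the right is bounded, so $g\to0$ uniformly on compact subsets of $(0,\pi)$. By interpolation, so do its derivatives of order below $r$. Now take $0\le\chi\le1$ with $\chi(\theta_0)=1$. By (S.10),
$$
\|(\chi g)^{(r)}\|_\infty\le L\sup\{d(t)/\rho\}^r+o(1),
$$
where the supremum is over the support of $\chi$. Insert this in (S.11), shrink the support to $\theta_0$, and let $\eta\to0$. ∎

**Lemma 4.** *Fix $\eta\in(0,1/4)$ and $\eta_0>0$. For all small $\varepsilon$ there is a function $\psi$ such that:*

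1. *$\psi=0$ on $[0,\tau]$, $\psi^{(r-1)}$ is $(1-\eta)L$-Lipschitz, and $\|\psi\|_\infty\to0$ as $\varepsilon\to0$;*
2. *$\psi(t_0)\ge(1-3\eta)(1+2\eta)^{-r}F_rL\{d(t_0)/\log(1/\varepsilon)\}^r$;*
3. *$\|H\psi\|_\infty+\|H\psi'\|_\infty\le\varepsilon$;*
4. *$\int(|\psi|+|\psi'|)\le\eta_0$.*

*Proof.* Choose a smooth periodic $\chi_0\ge0$, supported in a small neighborhood of $\theta_0$, such that $\chi_0|d\theta/dt|^r\le(1-2\eta)L$ with equality at $\theta_0$. Let $P$ be a real trigonometric polynomial uniformly within $\eta_1$ of $\chi_0/\sin^{2r+2}\theta$, where $\eta_1$ is small. Put $\chi=P\sin^{2r+2}\theta$. These choices do not depend on $\varepsilon$.

With $k=\lceil(1+\eta)\log(1/\varepsilon)/\rho\rceil$, define
$$
g(\theta)=k^{-r}\chi(\theta)\,\mathcal E\{k(\theta-\theta_0)\},\qquad
\psi(t)=g\{\theta(t)\}-g\{-\theta(t)\}\quad(t>\tau),
$$
and set $\psi=0$ on $[0,\tau]$.

*Part 1.* By (S.10), $\pi-\theta\asymp(t-\tau)^{1/2}$ near $\tau$, and $\theta\asymp e^{-t/(2s)}$ at infinity. Moreover $|d^j\theta/dt^j|\lesssim\sin^{1-2j}\theta$. The chain rule shows that all derivatives of $\psi$ up to order $r$ are $O(\sin^2\theta)$, so they vanish at $\tau$. In $\psi^{(r)}$, every term is $O(1/k)$ unless all $r$ derivatives fall on $\mathcal E$. Hence
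$$
|\psi^{(r)}|\le|d\theta/dt|^r\{|\chi(\theta)|+|\chi(-\theta)|\}+O(1/k)\le(1-2\eta)L+O(\eta_1)+O(1/k).
$$
Also $\|\psi\|_\infty=O(k^{-r})$.

*Part 2.* This follows from $\psi(t_0)\ge F_rk^{-r}\{\chi_0(\theta_0)-2\eta_1\}$ and (S.10).

*Part 3.* The odd function $g(\theta)-g(-\theta)$ has no frequency below $k-\deg\chi$. By (S.8) and one integration by parts, $H\psi(a)$ and $H\psi'(a)$ are bounded multiples of
$$
\int_0^\pi\{g(\theta)-g(-\theta)\}\,\frac{\partial}{\partial\theta}\frac{v(\theta)}{\{1+uv(\theta)\}^i}\,d\theta
$$
with $i=1$ and $i=2$, respectively. Fix $\rho'\in(\rho/(1+\eta),\rho)$. By (F2), the fraction is even, periodic, analytic and bounded on $|\operatorname{Im}\theta|\le\rho'$, uniformly in $u\in[0,1/\kappa]$. Its $j$th cosine coefficient is therefore $O(e^{-j\rho'})$. So the integrals are $O(ke^{-k\rho'})=o(\varepsilon)$.

*Part 4.* We have $\int|\psi|\,dt=O(k^{-r})$ and
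$$
\int|\psi'|\,dt\le\int_{-\pi}^\pi|g'|\,d\theta\lesssim\int_{-\pi}^\pi|\chi|\,d\theta+O(1/k).
$$
The last integral is as small as we wish when $\eta_1$ and the support of $\chi_0$ are small. ∎

### S.3.3 Upper bounds

Let $\ell$ be the hazard of a law in $\mathcal P_n$. Its survival function is comparable to $q$, and hence to $S$. By (S.1), $\|H_\ell m-Hm\|_\infty\lesssim n^{-\alpha}$ uniformly over $\mathcal M$. So $\omega_\ell(\varepsilon)\le\omega_\lambda\{K'(\varepsilon+n^{-\alpha})\}$ for a constant $K'$.

Since $\log(1/\varepsilon_n)\sim\alpha\log n$, Theorem 2 and Lemma 3 give the upper bound in part 1. For part 2, take a nearly optimal $w$ in (S.4) with $\varepsilon=\varepsilon_n\log n$. Then in (S.5), $\beta(w)\le\{1+o(1)\}\mathcal R_n$ and $(EQ_1^2)^{1/2}=o(\mathcal R_n)$.

### S.3.4 Lower bounds

Take $\psi$ from Lemma 4 with $\varepsilon=n^{-\alpha}/\log n$. We construct $P^-,P^+\in\mathcal P_n$ with three properties: the hazard of $P^-$ is exactly $\lambda$, the targets differ by $2\psi(t_0)$, and the total variation distance between the samples tends to zero.

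This suffices. Since $\eta$ is arbitrary, Le Cam's bound gives the lower bound in part 1. For part 3, an interval with the stated coverage contains both targets with $P^-$-probability at least $1-2\gamma-o(1)$.

**Independent censoring.** Use trajectories $\pm\psi$, the two-valued outcome and $C\equiv\tau$. Then $\|\psi\|_\lambda\lesssim\varepsilon=o(n^{-1/2})$, and (S.6) applies.

**Dependent censoring.** Put $\zeta=\min(\eta L,M/2)$, and take $\eta_0$ from Lemma 1. Let $P^\pm$ have the two-valued outcome and trajectories $m_\pm=m_0\pm\psi\in\mathcal M$. Give $P^-$ the hazard $\lambda$, and give $P^+$ the hazard $\ell$ of Lemma 1. Then $\|\ell-\lambda\|_\infty\lesssim\varepsilon$, and $\mathrm{pr}(Y=\sigma\mid A)$ is the same under both laws. The conditional densities $p_a^\pm$ of $T$ have ratio $1+O(\varepsilon)$ on $[0,\tau]$, uniformly in $a$.

We now hide the change of hazard with a small amount of early dropout. Let $C$ equal $\delta_0$ with probability $\pi^\pm(T,A)$ and $\tau$ otherwise, where the small number $\delta_0$ is chosen below. Set
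$$
\pi^\pm(t,a)=1-\frac{\min\{p_a^+(t),p_a^-(t)\}}{p_a^\pm(t)},\qquad\delta_0<t\le\tau.
$$
On $I_1=(\tau,\tau+1)$ and $I_2=(\tau+2,\tau+3)$, set $\pi^\pm=c_j^\pm(a)/\int_{I_j}p_a^\pm$. Elsewhere set $\pi^\pm=0$. The coefficients $c_j^\pm(a)$ are defined by
$$
\int\pi^\pm p_a^\pm\,dt=K_1\varepsilon,\qquad
\int m_\pm\pi^\pm p_a^\pm\,dt=K_1\varepsilon\,m_0(\tau+3/2). \tag{S.12}
$$

We check that these equations have an admissible solution. The range $(\delta_0,\tau]$ contributes $O(\varepsilon)$ to each integral, uniformly in $a$ and $\delta_0$. Since $\|\psi\|_\infty\to0$, the averages of $m_\pm$ over $I_1$ and $I_2$ lie on opposite sides of $m_0(\tau+3/2)$ and stay bounded away from it. So for a large fixed $K_1$, (S.12) has a solution with $0\le c_j^\pm\le K_1\varepsilon$.

Consequently $\pi^\pm\le K_2\varepsilon$, where $K_2$ does not depend on $\delta_0$. Choose $\delta_0=(K_2\varepsilon/B)^{1/\nu}$. For large $n$, both mechanisms then satisfy (A2) and are of order $\nu$.

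Given $A=a$, compare the observed laws on four sets.

1. On $\{\Delta=1,\ W>\delta_0\}$ they agree, because $(1-\pi^+)p_a^+=(1-\pi^-)p_a^-$ and $m_+=m_-$ there.
2. On $\{\Delta=0,\ W=\delta_0\}$ they agree by (S.12).
3. On $\{\Delta=1,\ W\le\delta_0\}$ the density ratio is $1+O(\varepsilon)$ and the mass is $O(\delta_0)$.
4. The remaining two cells, $\{\Delta=0,\ W=\tau,\ Y=\pm\sigma\}$, have probabilities bounded away from zero. These differ between the laws by $O(\delta_0\varepsilon)$, because $\mathrm{pr}(Y=\sigma\mid A)$ is the same.

The squared Hellinger distance is therefore
$$
O(\delta_0\varepsilon^2)=O(\varepsilon^{2+1/\nu})=O(\varepsilon^{1/\alpha})=o(1/n).
$$

Finally, reset $\ell$ to $\lambda$ at ages above $t_n$, keeping the conditional laws of $Y$ and $C$ given $(T,A)$. This changes $P^+$ in total variation by at most $\mathrm{pr}(X>t_n)=o(1/n)$. The ratio of the two survival functions is now $1+O(\varepsilon t_n)$ at all ages. Hence (A3) holds and $P^+\in\mathcal P_n$ for large $n$. ∎

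## S.4 Proof of Theorem 4

We place identical bumps at two sets of points with equal power sums, as in the Prouhet–Tarry–Escott problem.

Let $k=\lceil\log n\rceil$ and $P(y)=\prod_{j=-k}^k(y-j)$. For noninteger $y>-1/2$,
$$
\left|\frac{P(y+1)}{P(y)}\right|=\left|\frac{y+k+1}{y-k}\right|>1.
$$
The polynomial $P$ is odd. Also $|P|$ increases on $(0,1/2)$, where its logarithmic derivative is at least $\pi\cot\pi y$. Hence
$$
|P(j\pm1/3)|\ge|P(1/3)|>|P(1/4)|,\qquad|j|\le k.
$$
So $P-P(1/4)$ has exactly one root $y_j$ in each interval $(j-1/3,j+1/3)$, and $y_0=1/4$. The two polynomials differ only in their constant terms. By Newton's identities, $\sum_jg(j)=\sum_jg(y_j)$ for every polynomial $g$ of degree at most $2k$.

Let $\phi$ be smooth and supported in $[-1/8,1/8]$, with $\phi(0)=1$. Put $h=\min(\varrho/2,\,t_0-\tau)/(k+1)$ and
$$
m_1(t)=ch^r\sum_j\phi\Big(\frac{t-t_0}h-j\Big),\qquad
m_2(t)=ch^r\sum_j\phi\Big(\frac{t-t_0}h-y_j\Big).
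$$
Within each sum the supports are disjoint, so $m_1,m_2\in\mathcal M$ for a small fixed $c$. Both functions vanish on $[0,\tau]$, and $m_1(t_0)-m_2(t_0)=ch^r$.

The observed laws agree on $\{T\le\tau\}$. For a Borel set $\mathcal B$, the difference between the two values of $\mathrm{pr}(Y\in\mathcal B,\ T>\tau\mid A=a)$ is
$$
\frac h{S(a)}\int_{-1/8}^{1/8}\big[\mathrm{pr}\{\xi+ch^r\phi(w)\in\mathcal B\}-\mathrm{pr}(\xi\in\mathcal B)\big]
\sum_j\big[f\{a+t_0+h(j+w)\}-f\{a+t_0+h(y_j+w)\}\big]\,dw.
$$
Expand $f$ about $a+t_0$ to degree $2k$. The polynomial part cancels in the sum. Every argument lies within $\varrho/2$ of $a+t_0$, so by Cauchy's estimates each remainder is at most $4^{-k}f^*(a)$.

Integrating against $q\le S/c_q$ shows that the total variation distance for one observation is $O(4^{-k})=o(1/n)$. Since $h\asymp1/\log n$, Le Cam's bound completes the proof. ∎
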